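\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Mode Condition for Densities of $p$-Wasserstein Barycenters on the Real Line with Applications to Unimodal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-Wasserstein barycenter ($p$-WB) of a random distribution on the real line is obtained by taking $L^p$-means of quantiles. Zobel and Munk showed that the $2$-WB inherits a quantile density and several forms of unimodality from its inputs, whereas for $p\neq2$ even uniform inputs can have a barycenter that is not unimodal. We ask whether a bound on the number of modes of the inputs still makes the barycenter regular. For $1<p<2$, the answer is an exact moment condition. Suppose that the random input has at most $N$ modes, where $N$ has a prescribed law. Then densities are always passed on to the $p$-WB if and only if $\E[N^{2-p}]<\infty$. The same condition is necessary and sufficient for the preservation of quantile densities, and for a law of large numbers for barycenters in total variation. When it holds, we give a formula for the quantile density of the $p$-WB. When it fails, the smallest possible Hausdorff dimension of the $p$-WB is $(p-1)/(1-\theta)$, where $\theta$ is the moment index of $N$. In particular, the $p$-WB of an arbitrary collection of unimodal densities has a density, which its empirical version estimates consistently in $L^1$. The proofs count signed level crossings of the difference of two quantile functions.
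\end{abstract}

\section{Introduction}

When each observation in a data set is a probability distribution, a common summary is a Fr\'echet mean with respect to a Wasserstein metric \cite{AC,LGL,PZ}. The exponent $p=2$ is the usual choice. Smaller exponents give less influence to outlying observations and lead to the Wasserstein median at $p=1$ \cite{CCE}. We determine how the existence of a density for such a summary depends on the shape of the distributions being averaged.

\subsection{The univariate setting}

Write $\lambda$ for Lebesgue measure and $Q_\mu:(0,1)\to\R$ for the right-continuous quantile function (q.f.) of a distribution $\mu$ on $\R$. For $p\geq1$, the distributions with finite $p$th moment form the space $\mathcal W_p(\R)$ with metric $W_p(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^p(0,1)}$. A \emph{random distribution} is a Borel random element $\kappa$ of $\mathcal W_p(\R)$, and we always assume that $\E\|Q_\kappa\|_{L^p}^p<\infty$. A \emph{$p$-Wasserstein barycenter} ($p$-WB) of $\kappa$ is a minimizer $\mu^*$ of $\mu\mapsto\E[W_p^p(\kappa,\mu)]$. For $p>1$, it is unique and determined by
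\begin{equation}\label{eq:foc}
\E\big[\psi\big(Q_{\mu^*}(t)-Q_\kappa(t)\big)\big]=0,\quad t\in(0,1),\qquad\text{where }\psi(u)=\sgn(u)|u|^{p-1},
\end{equation}
see Lemma~\ref{lem:foc}.

We use two notions from Zobel and Munk \cite{ZM}. A set of distributions is \emph{$p$-WB convex} if it contains every $p$-WB of every random distribution with values in it. A distribution $\mu$ is \emph{quantile absolutely continuous} if $Q_\mu$ is locally absolutely continuous, and then $q_\mu=Q_\mu'$ is its \emph{quantile density}. For random $\kappa$, we take a jointly measurable version of $q_\kappa(t)$, such as an upper limit of difference quotients.

\subsection{The number of modes}

A distribution is \emph{unimodal} if its distribution function is convex to the left of some point and concave to the right of it. We will use the following characterization.

\begin{theorem}[{\cite[Theorem 1.6]{ZMq}}]\label{thm:ZMq}
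A distribution on $\R$ is unimodal if and only if it is quantile absolutely continuous and has a quasi-convex quantile density.
\end{theorem}

Quantile absolute continuity is $2$-WB convex, and so are many families of unimodal distributions \cite{ZM}. For each $p\neq2$, however, there are three uniform distributions whose $p$-WB is not unimodal \cite[Example 5.1]{ZM}. This leaves open what happens to the regularity that unimodality carries with it.
\begin{quote}
\emph{Does a bound on the number of modes of the inputs force the $p$-WB to have a density and a quantile density? If so, how many modes can be allowed?}
\end{quote}

\begin{definition}\label{def:modes}
\leavevmode
\begin{enumerate}
\item A distribution $\mu$ has \emph{at most $N$ modes} if it is a mixture of unimodal distributions $\mu_1,\dots,\mu_k$ with $k\leq N$ and $\sup\spt\mu_j\leq\inf\spt\mu_{j+1}$ for $j<k$.
\item Let $\rho$ be a probability distribution on $\N=\{1,2,\dots\}$. A random distribution $\kappa$ is \emph{$\rho$-modal} if it can be coupled with a random variable $N\sim\rho$ so that $\kappa$ has at most $N$ modes almost surely (a.s.).
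\end{enumerate}
\end{definition}

For example, a density has at most $N$ modes if $\R$ can be split into $N$ intervals on each of which it is quasi-concave. No bound on the height or the width of the modes is imposed.

\subsection{The mode condition}

Let $\hat\mu_n$ be the equal-weight $p$-WB of $n$ independent copies $\kappa_1,\dots,\kappa_n$ of $\kappa$. Call a random distribution \emph{smooth} if it takes countably many values, each of which is supported on a compact subinterval of $[0,2]$ and has a positive $C^\infty$ density there. Our main theorem answers the question for every law $\rho$.

\begin{theorem}\label{thm:main}
Let $1<p<2$ and let $\rho$ be a probability distribution on $\N$. The following are equivalent.
\begin{enumerate}
\item $\sum_{k\in\N}k^{2-p}\rho(\{k\})<\infty$.
\item If $\kappa$ is $\rho$-modal and a.s.\ quantile absolutely continuous, then its $p$-WB is quantile absolutely continuous.
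\item If $\kappa$ is $\rho$-modal and $\PP(\kappa\ll\lambda)>0$, then its $p$-WB is absolutely continuous.
\item If $\kappa$ satisfies the assumptions of both (b) and (c), then $\hat\mu_n$ converges a.s.\ in total variation to the $p$-WB of $\kappa$.
\end{enumerate}
If (a) fails, there is a smooth $\rho$-modal random distribution whose $p$-WB is singular and has a continuous, strictly increasing q.f.\ with derivative zero almost everywhere (a.e.).
\end{theorem}

The proof is given in Sections~\ref{sec:main} and \ref{sec:counter}. Exponents $p\geq2$ require no condition on the modes, which gives the following consequence. Its proof is in the Appendix.

\begin{corollary}\label{cor:convex}
For every $p>1$, the $p$-WB of a random unimodal distribution is quantile absolutely continuous. The set of all quantile absolutely continuous distributions is $p$-WB convex if and only if $p\geq2$.
\end{corollary}

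\subsection{The quantile density of the $p$-WB}

For $p=2$, one has $q_{\mu^*}=\E[q_\kappa]$ by \cite[Theorem 1.2]{ZM}. Under the mode condition, this formula has a counterpart for $p<2$.

\begin{theorem}\label{thm:formula}
Let $1<p<2$. Suppose that $\kappa$ is a.s.\ quantile absolutely continuous with at most $N$ modes, where $\E[N^{2-p}]<\infty$. Then, for a.e.\ $t\in(0,1)$,
\[
q_{\mu^*}(t)=\lim_{\eta\searrow0}\frac{\E\big[q_\kappa(t)\max(|Q_\kappa(t)-Q_{\mu^*}(t)|,\eta)^{p-2}\big]}{\E\big[\max(|Q_\kappa(t)-Q_{\mu^*}(t)|,\eta)^{p-2}\big]}.
\]
\end{theorem}

The formula suggests where the exponent $2-p$ comes from. A q.f.\ shaped like a staircase with $N$ steps can stay within distance about $1/N$ of $Q_{\mu^*}$. It then contributes slope zero with a weight of order $N^{2-p}$. The difficulty is to show that nothing worse can happen, since the weight of even a single unimodal input is unbounded.

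\subsection{The dimension of the $p$-WB}

Beyond the threshold, the number of modes controls how singular the barycenter can be. The \emph{moment index} of $\rho$ is $\theta=\sup\{s\geq0:\sum_kk^s\rho(\{k\})<\infty\}$.

\begin{theorem}\label{thm:dim}
Let $1<p<2$, let $\rho$ have moment index $\theta\leq2-p$, and set $D=(p-1)/(1-\theta)$.
\begin{enumerate}
\item If $\kappa$ is $\rho$-modal and $\PP(\kappa\ll\lambda)>0$, then its $p$-WB vanishes on all Borel sets of Hausdorff dimension less than $D$.
\item There is a smooth $\rho$-modal random distribution whose $p$-WB is concentrated on a Borel set of Hausdorff dimension $D$.
\end{enumerate}
\end{theorem}

As an illustration, take $p=3/2$, absolutely continuous inputs and $\PP(N\geq k)=k^{-\theta}$. For $\theta>1/2$, the barycenter has a density. For $\theta=1/2$, it can be singular but always has full dimension. For $\theta=1/4$, its dimension can be $2/3$ and no less.

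\subsection{Prior work}

For $p=2$, absolute continuity of barycenters was proved under density bounds by Agueh and Carlier \cite{AC} and Kim and Pass \cite{KP}, and under the sole assumption $\PP(\kappa\ll\lambda)>0$ by Ma \cite{Ma}. The results on quantile densities for $p=2$ are due to Zobel and Munk \cite{ZM}. None of these statements involves the modes, in agreement with the fact that our moment condition is void at $p=2$.

For $p\neq2$, the closest results concern finitely many inputs on $\R^d$. Brizzi, Friesecke and Ried \cite[Theorem 1.4]{BFR} proved that the $p$-WB is then absolutely continuous if all inputs are. Brizzi and Portinale \cite[Theorem 2.4]{BP} showed that one absolutely continuous input suffices. Absolute continuity can be lost in a limit, so these results do not decide the case of a general random input. We are not aware of an earlier result that relates the regularity of $p$-WBs to the number of modes.

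Our crossing number is a signed version of the classical Banach indicatrix \cite{Ban}. The counterexamples superpose sawtooth functions on geometrically decreasing scales, as in Takagi's nowhere differentiable function.

\subsection{Statistical applications}

The implication from (a) to (d) in Theorem~\ref{thm:main} is part of the following consistency result.

\begin{theorem}\label{thm:lln}
Under the assumptions of Theorem~\ref{thm:formula}, a.s.\ $q_{\hat\mu_n}\to q_{\mu^*}$ in $L^1_{\mathrm{loc}}(0,1)$. If also $\PP(\kappa\ll\lambda)>0$, then a.s.\ $\hat\mu_n\to\mu^*$ in total variation.
\end{theorem}

With $N=1$, this covers every random unimodal density, and in particular log-concave, $s$-concave and monotone density estimates. For $1<p<2$, their population barycenter may lose the shape constraint. It nevertheless has a density, and the density of $\hat\mu_n$ converges to it in $L^1(\R)$ without any smoothing.

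\subsection{Structure of the paper}

Section~\ref{sec:cross} rewrites \eqref{eq:foc} as a balance between upward and downward level crossings. Section~\ref{sec:modes} bounds these crossings by the number of modes. The positive results are proved in Section~\ref{sec:main}, and the counterexamples are built in Section~\ref{sec:counter}. Section~\ref{sec:disc} discusses integrability and higher dimensions. Two remaining proofs are in the Appendix.

\section{Level crossings of quantile functions}\label{sec:cross}

\subsection{The quantile function of the $p$-WB}

\begin{lemma}\label{lem:foc}
For $p>1$, the $p$-WB $\mu^*$ of $\kappa$ exists and is unique. For each $t\in(0,1)$, we have $\E|Q_\kappa(t)|^p<\infty$, and $Q_{\mu^*}(t)$ is the unique zero of the strictly increasing function $y\mapsto\E[\psi(y-Q_\kappa(t))]$.
\end{lemma}

For finitely many inputs, this is \cite[Theorem 5.1]{BFR}. The routine extension is proved in the Appendix.

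From now on, we abbreviate
\[
\alpha=p-1,\qquad Q=Q_{\mu^*},\qquad U=Q-Q_\kappa .
\]
Outside the Appendix, we assume $1<p<2$. Thus $\psi'(u)=\alpha|u|^{\alpha-1}$ decreases in $|u|$, with $\psi'(0)=+\infty$, and the mode condition reads $\E[N^{1-\alpha}]<\infty$.

\subsection{Signed crossing numbers}

A \emph{cell} is an interval $I=(s,t]$ with $0<s<t<1$, and a \emph{figure} is a finite union of cells. For a function $G$ on $(0,1)$, put $\Delta_IG=G(t)-G(s)$ and extend this additively to figures. The \emph{crossing number} of a figure $A$ at level $u\in\R$ is
\[
c_A(u)=\Delta_A\ind_{\{U>u\}} .
\]
For a cell $I$, the function $c_I$ is the sign of $\Delta_IU$ times the indicator of the half-open interval between $U(s)$ and $U(t)$. Hence $\int c_A\chi'\dd u=\Delta_A(\chi\circ U)$ for every locally absolutely continuous $\chi:\R\to\R$. As $Q$ and $Q_\kappa$ are non-decreasing, the positive and negative parts of $c_A$ satisfy
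\begin{equation}\label{eq:mass}
\Delta_AU\leq\int c_A^+\dd u\leq\Delta_AQ,\qquad
-\Delta_AU\leq\int c_A^-\dd u\leq\Delta_AQ_\kappa .
\end{equation}
Taking $\chi=\psi$ and using \eqref{eq:foc}, we obtain for every deterministic figure $A$ the balance equation
\begin{equation}\label{eq:balance}
\E\int c_A^+\psi'\dd u=\E\int c_A^-\psi'\dd u<\infty .
\end{equation}
Crossings near level zero carry a large weight in \eqref{eq:balance}. A bound on their multiplicity limits this effect.

\begin{lemma}\label{lem:bathtub}
If $0\leq g\leq m$ and $\int g\dd u\leq v$, then $\int g\psi'\dd u\leq2m^{1-\alpha}v^\alpha$.
\end{lemma}
\begin{proof}
Since $\psi'$ decreases in $|u|$, the integral is largest for $g=m\ind_{[-v/(2m),v/(2m)]}$, where it equals $2m(v/(2m))^\alpha$.
\end{proof}

\subsection{Sets with controlled slopes}\label{sec:slopes}

Suppose that $Q$ is continuous. For a cell $K$ and numbers $b_1<b_2$, the set
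\[
T(K,b_1,b_2)=\Big\{t\in K:\ b_1\leq\frac{Q(s)-Q(t)}{s-t}\leq b_2\ \text{ for all }s\in\overline K\setminus\{t\}\Big\}
\]
is closed in $K$. If $b_1<Q'(t)<b_2$, then $t\in T(K,b_1,b_2)$ for some cell $K$ with rational endpoints. Thus, for every $\epsilon>0$, countably many such sets with $b_2>0$ and $b_2-b_1<\epsilon$ cover almost all of $(0,1)$.

\section{Crossing numbers of multimodal distributions}\label{sec:modes}

Let $\mu^{-1}$ denote the Stieltjes measure of $Q_\mu$, so that $\mu^{-1}(A)=\Delta_AQ_\mu$ for figures $A$.

\begin{lemma}\label{lem:modes}
Let $\mu$ have at most $N$ modes.
\begin{enumerate}
\item For every $b>0$, there is a set $Z\subset(0,1)$ of at most $3N-1$ points such that each component of $(0,1)\setminus Z$ is \emph{low}, meaning $\mu^{-1}\leq b\lambda$ on it, or \emph{high}, meaning $\mu^{-1}\geq b\lambda$ on it.
\item If $\mu\ll\lambda$, then all but finitely many points of $(0,1)$ have a neighborhood on which $\mu^{-1}$ dominates a positive multiple of $\lambda$.
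\end{enumerate}
\end{lemma}
\begin{proof}
The function $Q_\mu$ is the concatenation of the affinely reparametrized q.f.s of the components in Definition~\ref{def:modes}. By Theorem~\ref{thm:ZMq}, at most $N-1$ points therefore cut $(0,1)$ into open intervals on which $\mu^{-1}$ has a quasi-convex density. In each of them, the set where this density is at most $b$ is an interval. Adding its endpoints to the cutting points proves (a).

The density is also monotone on each of finitely many open intervals that cover all but finitely many points. If $\mu$ has no atoms, the density does not vanish identically on any subinterval. By monotonicity, it is then locally bounded away from zero on these intervals, which proves (b).
\end{proof}

Given a slope $b>0$, call a cell $I$ \emph{flat} if $\Delta_IQ\leq b\lambda(I)$, and \emph{steep} otherwise. The function $U$ may cross a level arbitrarily often, because we have no control over the oscillation of $Q$. The key observation is that the crossings cancel when they are summed over \emph{all} flat cells of a partition.

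\begin{lemma}\label{lem:cross}
Fix a realization of $\kappa$ with at most $N$ modes, a slope $b>0$ and the set $Z$ from Lemma~\ref{lem:modes}. Partition a cell $K$ into finitely many cells. Let $F$ and $S$ be the unions of the flat and of the steep ones.
\begin{enumerate}
\item If $K$ lies in a high component, then $c_F\leq0$. If $K$ lies in a low component, then $c_S\geq0$, and hence $c_F\leq c_K$.
\item With $z=\#(Z\cap K)$, we have $c_F\leq2z+1\leq6N$ and $c_S\geq-(2z+1)\geq-6N$.
\end{enumerate}
\end{lemma}
\begin{proof}
A flat cell in a high component has $\Delta_IU\leq0$, and a steep cell in a low component has $\Delta_IU\geq0$. Together with $c_F+c_S=c_K$, this gives (a). Since $|c_K|\leq1$, both cases of (a) imply $c_F\leq1$ and $c_S\geq-1$.

In general, at most $z$ cells of the partition meet $Z$, and each contributes at most one in absolute value. The other cells form at most $z+1$ runs of consecutive cells, each within one component. Applying the previous bounds to every run gives (b).
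\end{proof}

The next lemma handles downward crossings without any assumption on the joint law of $N$ and the spread of $\kappa$.

\begin{lemma}\label{lem:gamma}
Let $\kappa$ satisfy the assumptions of Theorem~\ref{thm:formula}, and let $K$ be a cell. There is a jointly measurable random non-decreasing function $\Gamma$ on $[0,\infty)$ with $\E[\sup\Gamma]<\infty$ and $\Gamma(0+)=0$ a.s., such that a.s.
\[
\Delta_AQ_\kappa+\int c_A^-\psi'\dd u\leq\Gamma(\lambda(A))
\quad\text{for all figures $A\subset K$ with $c_A\geq-6N$.}
\]
\end{lemma}
\begin{proof}
Put $v(\delta)=\inf_{k\in\N\cup\{0\}}\big(k\delta+\int_K(q_\kappa-k)^+\dd t\big)$. Then $v\leq\Delta_KQ_\kappa$, $v(0+)=0$ and $\Delta_AQ_\kappa\leq v(\lambda(A))$. By \eqref{eq:mass} and Lemma~\ref{lem:bathtub},
\[
\int c_A^-\psi'\dd u\leq2(6N)^{1-\alpha}v(\lambda(A))^\alpha .
\]
Moreover, $c_A=c_K-c_{K\setminus A}$ gives $c_A^-\leq c_K^-+\min(6N,c_{K\setminus A}^+)$. Applying \eqref{eq:mass} and Lemma~\ref{lem:bathtub} to both summands yields
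\[
\int c_A^-\psi'\dd u\leq\Gamma_0:=2(\Delta_KQ_\kappa)^\alpha+2(6N)^{1-\alpha}(\Delta_KQ)^\alpha .
\]
The variable $\Gamma_0$ is integrable because $\Delta_KQ$ is deterministic. Take $\Gamma=v+\min\big(\Gamma_0,2(6N)^{1-\alpha}v^\alpha\big)$.
\end{proof}

\section{Main theorem}\label{sec:main}

Throughout this section, $\kappa$ has at most $N$ modes a.s., where $N$ is a finite random variable.

\subsection{Quantile absolute continuity}

\begin{proposition}\label{prop:qac}
If $\E[N^{1-\alpha}]<\infty$ and $\kappa$ is a.s.\ quantile absolutely continuous, then so is $\mu^*$.
\end{proposition}
\begin{proof}
Fix a cell $K$ and put $\xi=\psi'(1+\sup_{\overline K}|U|)\in(0,1)$. Let $A\subset K$ be a figure with $\lambda(A)\leq\delta^2$. Partition $K$ so that $A$ is a union of cells, and let $S$ be the union of all steep cells for the slope $b=1/\delta$. Then
\[
\Delta_AQ\leq\delta+\Delta_SQ,\qquad\lambda(S)\leq\delta\,\Delta_KQ .
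\]
We have $\psi'\geq\xi$ wherever $c_S\neq0$, so \eqref{eq:mass} gives $\xi\,\Delta_SQ\leq\Delta_SQ_\kappa+\int c_S^+\psi'\dd u$. Taking expectations and using \eqref{eq:balance} and Lemmas~\ref{lem:cross} and \ref{lem:gamma}, we get
\[
\E[\xi]\,\Delta_SQ\leq\E\Big[\Delta_SQ_\kappa+\int c_S^-\psi'\dd u\Big]\leq\E\big[\Gamma(\delta\,\Delta_KQ)\big].
\]
The right-hand side does not depend on $A$ and tends to zero with $\delta$ by dominated convergence. Hence $Q$ is absolutely continuous on $\overline K$.
\end{proof}

\subsection{Absolute continuity and dimension}

\begin{lemma}\label{lem:flat}
Suppose that $\PP(\kappa\ll\lambda)>0$. All but finitely many points of $(0,1)$ lie in the interior of a cell $K$ with rational endpoints and the following property. There are $b_0,C>0$ such that, for every $b\in(0,b_0]$ and every partition of $K$ into $m$ cells, the union $F$ of the flat cells satisfies
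\begin{equation}\label{eq:flat}
\lambda(F)^{1-\alpha}\leq C\,b^\alpha\,\E\big[\min(N,m)^{1-\alpha}\big].
\end{equation}
\end{lemma}
\begin{proof}
For a cell $K$ with rational endpoints and $L\in\N$, consider the event
\[
\Omega_{K,L}=\{\kappa^{-1}\geq\lambda/L\text{ on }K,\ \ |U|\leq L\text{ on }\overline K\}.
\]
There are countably many such events. We can therefore choose an absolutely continuous realization of $\kappa$ with finitely many modes that belongs to none of those of probability zero. Lemma~\ref{lem:modes}(b), applied to this realization, shows that all but finitely many points lie in the interior of a cell $K$ with $\PP(\Omega_{K,L})>0$ for some $L$.

Fix such $K$ and $L$, and let $b\leq b_0=1/(2L)$. On $\Omega_{K,L}$, we have $-\Delta_FU\geq\lambda(F)/(2L)$, so \eqref{eq:mass} gives
\[
\E\int c_F^-\psi'\dd u\geq\PP(\Omega_{K,L})\,\psi'(L)\,\frac{\lambda(F)}{2L}.
\]
On the other hand, $c_F^+\leq\min(6N,m)$ by Lemma~\ref{lem:cross}, and $\int c_F^+\dd u\leq\Delta_FQ\leq b\lambda(F)$. Lemma~\ref{lem:bathtub} yields
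\[
\E\int c_F^+\psi'\dd u\leq2\,\E\big[\min(6N,m)^{1-\alpha}\big]\,(b\lambda(F))^\alpha .
\]
The two left-hand sides agree by \eqref{eq:balance}, which proves \eqref{eq:flat}.
\end{proof}

\begin{proposition}\label{prop:ac}
If $\E[N^{1-\alpha}]<\infty$ and $\PP(\kappa\ll\lambda)>0$, then $\mu^*\ll\lambda$.
\end{proposition}
\begin{proof}
Apply \eqref{eq:flat} to the dyadic partitions of a cell $K$ from Lemma~\ref{lem:flat}. A point with $Q'(t)<b$ lies in a flat cell of every sufficiently fine partition. Fatou's lemma therefore gives a constant $C'$ with
\begin{equation}\label{eq:weak}
\lambda\big(K\cap\{Q'<b\}\big)\leq C'\,b^{\alpha/(1-\alpha)},\quad0<b\leq b_0 .
\end{equation}
Hence $Q'>0$ a.e. Every non-decreasing function satisfies $\int_{Q^{-1}(B)}Q'\dd t\leq\lambda(B)$ for Borel sets $B$. Thus $\lambda(B)=0$ implies $\mu^*(B)=\lambda(Q^{-1}(B))=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(a)]
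Let $s\in[0,\theta]$ satisfy $\E[N^s]<\infty$, and let $\gamma>(1-s)/\alpha\geq1$. Partition a cell $K$ from Lemma~\ref{lem:flat} into $2^k$ cells of length $h_k=2^{-k}\lambda(K)$. Let $F_k$ be the union of the flat cells for $b=h_k^{\gamma-1}$. Since $\min(N,2^k)^{1-\alpha}\leq N^s2^{k(1-\alpha-s)}$, inequality \eqref{eq:flat} gives
\[
\lambda(F_k)^{1-\alpha}=O\big(h_k^{\alpha\gamma-1+s}\big).
\]
The exponent is positive, so $\sum_k\lambda(F_k)<\infty$. By the Borel--Cantelli lemma, for a.e.\ $t\in K$ and all large $k$, both neighbors of the cell containing $t$ are steep. The function $Q$ increases by more than $h_k^\gamma$ on each of them, so
\[
\mu^*\big([Q(t)-h_k^\gamma,Q(t)+h_k^\gamma]\big)\leq3h_k .
\]
Consequently, $\mu^*([y-r,y+r])=O(r^{1/\gamma})$ as $r\to0$ for $\mu^*$-a.e.\ $y$. By the mass distribution principle \cite[Chapter 4]{Fal}, every Borel set of positive $\mu^*$-measure has dimension at least $1/\gamma$. The number $1/\gamma$ can be taken arbitrarily close to $D$.
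\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}

By Proposition~\ref{prop:qac}, $Q$ is locally absolutely continuous. Write $q=Q'$ and
\[
\psi_\eta'(u)=\alpha\max(|u|,\eta)^{\alpha-1},\qquad H_\eta(t)=\E[\psi_\eta'(U(t))].
\]
As $\eta\searrow0$, the function $H_\eta$ increases to $H=\E[\psi'(U)]\in(0,\infty]$. We have to show that
\begin{equation}\label{eq:goal}
\E\big[\psi_\eta'(U)(q_\kappa-q)\big]=o(H_\eta)\quad\text{a.e.\ as }\eta\searrow0.
\end{equation}
Fix a set $T=T(K,b_1,b_2)$ with $b_2>0$. For $h>0$, put $T_h=T\cap(T-h)$ and
\[
r_h(t)=\frac{Q_\kappa(t+h)-Q_\kappa(t)}{h},\qquad d_h(t)=\frac{\psi(U(t+h))-\psi(U(t))}{h},\quad t\in T_h .
\]
Since $\lambda(T\setminus T_h)\to0$, we may let $h\to0$ along a sequence for which $\ind_{T_h}\to\ind_T$ a.e.

\medskip\noindent\emph{Step 1: Difference quotients.} We claim that a.s., for all $h>0$ and $M\geq b_2$,
\begin{equation}\label{eq:dq}
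\int_{T_h}|d_h|\ind_{\{r_h<b_1\}}\dd t\leq2(6N)^{1-\alpha}(\Delta_KQ)^\alpha,\qquad
\int_{T_h}|d_h|\ind_{\{r_h>M\}}\dd t\leq\Gamma\Big(\frac{\Delta_KQ_\kappa}{M}\Big).
\end{equation}
For $x\in[0,h)$, let $A_x$ be the union of the cells $(t,t+h]$ with $t\in T_h\cap(x+h\mathbb Z)$ and $r_h(t)>M$. Each of these cells has $\Delta_IU<0$, and $\lambda(A_x)\leq\Delta_KQ_\kappa/M$. Take $Z$ from Lemma~\ref{lem:modes} for the slope $M$. At most $3N$ of the cells meet $Z$, and the others lie in high components.

Within one high component, $U$ is non-increasing along the endpoints of these cells, because the endpoints belong to $T$ and $M\geq b_2$. So at most one cell per component crosses a given level, and $-6N\leq c_{A_x}\leq0$. The second integral in \eqref{eq:dq} equals $h^{-1}\int_0^h\int c_{A_x}^-\psi'\dd u\dd x$, and Lemma~\ref{lem:gamma} gives the stated bound.

The first integral vanishes if $b_1\leq0$. Otherwise, select the cells with $r_h(t)<b_1$ and use the low components for the slope $b_1$. The same reasoning gives $0\leq c_{A_x}\leq6N$, and the bound follows from \eqref{eq:mass} and Lemma~\ref{lem:bathtub}.

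\medskip\noindent\emph{Step 2: Points with $H=\infty$.} Take expectations in \eqref{eq:dq} with $M=b_2$ and apply Fatou's lemma. This shows that
\[
\E\big[\psi'(U)\,|q_\kappa-q|\,\ind_{\{q_\kappa\notin[b_1,b_2]\}}\big]<\infty\quad\text{a.e.\ on }T.
\]
As $q\in[b_1,b_2]$ a.e.\ on $T$, the left-hand side of \eqref{eq:goal} is there bounded in absolute value by $(b_2-b_1)H_\eta+O(1)$. By Section~\ref{sec:slopes}, the difference $b_2-b_1$ can be made arbitrarily small. This proves \eqref{eq:goal} a.e.\ on $\{H=\infty\}$.

\medskip\noindent\emph{Step 3: Points with $H<\infty$.} The elementary bound $|\psi(x)-1|\leq2|x-1|$ and homogeneity give
\begin{equation}\label{eq:psi}
|\psi(u')-\psi(u)|\leq2|u|^{\alpha-1}|u'-u|,\quad u\neq0.
\end{equation}
Let $B\subset T$ be a Borel set on which $H$ is bounded. For $M\geq b_2$, inequality \eqref{eq:psi} implies, a.e.\ on $B\times\Omega$,
\[
|d_h|\ind_{T_h}\leq\frac{2M}{\alpha}\psi'(U)+|d_h|\ind_{T_h}\ind_{\{r_h>M\}},
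\]
where $\Omega$ is the underlying probability space. The first term is integrable and does not depend on $h$. By \eqref{eq:dq} and dominated convergence, the integral of the second term tends to zero as $M\to\infty$, uniformly in $h$. Thus the functions $d_h\ind_{T_h}$ are uniformly integrable on $B\times\Omega$.

They converge a.e.\ to $\psi'(U)(q-q_\kappa)$ and have integral zero by \eqref{eq:foc}. As $B$ was arbitrary, $\psi'(U)(q_\kappa-q)$ is integrable with mean zero for a.e.\ $t$ with $H(t)<\infty$. Dominated convergence in $\eta$ now gives \eqref{eq:goal} at these points.\qed

\subsection{Proof of Theorem~\ref{thm:lln}}

We may assume that the pairs $(\kappa_i,N_i)$ are independent copies of $(\kappa,N)$. Write $\E_n$ for the average over the first $n$ of them, and set $\hat Q=Q_{\hat\mu_n}$, $\hat q=\hat Q'$ and $\hat U=\hat Q-Q_\kappa$. Let $\hat c$ denote the crossing numbers of $\hat U$. The preceding results apply to the empirical law. In particular, $\hat Q$ is locally absolutely continuous.

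By Lemma~\ref{lem:foc} and the strong law of large numbers for $\psi(y-Q_\kappa(t))$ with rational $y$ and $t$, a.s.\ $\hat Q\to Q$ at rational points. Since $Q$ is continuous and all these functions are monotone, the convergence is locally uniform. For a cell $K$ and $b,\eta>0$, put
\[
g_\eta=\E\big[\psi_\eta'(U)(q_\kappa-b)\big],\qquad\hat g_\eta=\E_n\big[\psi_\eta'(\hat U)(q_\kappa-b)\big].
\]
The function $\psi'_\eta$ is bounded and Lipschitz, and $\E\|q_\kappa\|_{L^1(K)}<\infty$. The strong law for integrable random elements of a separable Banach space \cite[Corollary 7.10]{LT}, together with $\hat Q\to Q$, therefore gives $\hat g_\eta\to g_\eta$ in $L^1(K)$ a.s. Only countably many choices of $K$, $b$ and $\eta$ are needed below.

\medskip\noindent\emph{Step 1: Localization.} Fix a cell $K$ with rational endpoints and rationals $0<b<b_1<b_2$. By \eqref{eq:goal}, $g_\eta=(q-b+o(1))H_\eta$, so $\liminf_{\eta\to0}g_\eta>0$ a.e.\ on $T(K,b_1,b_2)$. Up to a null set, this set is thus a countable union of compact sets $T$ with the following property: for some $\beta>0$, we have $g_\eta\geq\beta$ on $T$ for all sufficiently small $\eta\in\{1,1/2,1/3,\dots\}$. We show that a.s.
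\begin{equation}\label{eq:onesided}
\lambda\big(T\cap\{\hat q<b\}\big)\to0\quad\text{as }n\to\infty.
\end{equation}
Divide $K$ into cells of equal length $\ell$, called \emph{windows}. Let $G$ be the union of the windows that meet $T$, and take $n$ so large that $|\hat Q-Q|\leq\ell$ on $\overline K$. Subdivide the windows of $G$ dyadically, and let $F$ be the union of the resulting cells $I$ with $\Delta_I\hat Q\leq b\lambda(I)$.

\medskip\noindent\emph{Step 2: Crossings.} For each member $(\kappa,N)$ of the sample, we claim that $\hat c_F\leq CN$, where $C$ depends only on $b,b_1,b_2$. Take $Z$ from Lemma~\ref{lem:modes} for the slope $b$, and apply Lemma~\ref{lem:cross} to each window of $G$. The windows that meet $Z$ contribute at most $9N$ in total. Those in high components contribute at most zero. A window $V$ in a low component contributes at most $\hat c_V\leq1$.

For such a window, choose $t_V\in T\cap V$. If $\hat c_V(u)>0$, then $|U(t_V)-u|\leq(1+b_2)\ell$. For $t_V<t_{V'}$ in the same low component, we have
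\[
U(t_{V'})-U(t_V)\geq(b_1-b)(t_{V'}-t_V).
\]
Hence at most $2+2(1+b_2)/(b_1-b)$ windows per low component contribute at the level $u$. There are at most $3N$ components, so the claim follows.

\medskip\noindent\emph{Step 3: Quantile densities.} We have $\int\hat c_F^+\dd u\leq b$ and $0\leq\psi'-\psi_\eta'\leq\psi'\ind_{(-\eta,\eta)}$. Step 2 and Lemma~\ref{lem:bathtub} give, after enlarging $C$,
\[
\int\hat c_F\,(\psi'-\psi_\eta')\dd u\leq C\min(N^{1-\alpha},N\eta^\alpha).
\]
By the chain rule, $\int\hat c_F\psi_\eta'\dd u=\int_F\psi_\eta'(\hat U)(\hat q-q_\kappa)\dd t$. The balance equation $\E_n\int\hat c_F\psi'\dd u=0$ therefore implies
\[
\int_F\hat g_\eta\dd t\leq\psi_\eta'(0)\int_F(\hat q-b)^+\dd t+C\,\E_n\big[\min(N^{1-\alpha},N\eta^\alpha)\big].
\]
As the subdivision is refined, $\ind_F$ tends to one a.e.\ on $G\cap\{\hat q<b\}$ and to zero a.e.\ on $\{\hat q>b\}$. Using $g_\eta\geq\beta$ on $T$, we arrive at
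\[
\beta\,\lambda\big(T\cap\{\hat q<b\}\big)\leq\|\hat g_\eta-g_\eta\|_{L^1(K)}+\int_{G\setminus T}|g_\eta|\dd t+C\,\E_n\big[\min(N^{1-\alpha},N\eta^\alpha)\big].
\]
Let $n\to\infty$, then $\ell\to0$, and then $\eta\to0$. The first term vanishes in the first limit. The second vanishes in the second limit, because $T$ is compact. The third vanishes in the last limit, because $\E[N^{1-\alpha}]<\infty$. This proves \eqref{eq:onesided}.

For $\epsilon>0$, countably many sets $T$ with $b_2-b<\epsilon$ cover almost all of $\{q>0\}$. Hence \eqref{eq:onesided} gives $\lambda(\{\hat q<q-\epsilon\})\to0$. By dominated convergence, $\int_K(q-\hat q)^+\dd t\to0$ for every cell $K$. Since also $\int_K\hat q\dd t=\Delta_K\hat Q\to\int_Kq\dd t$, we conclude that $\hat q\to q$ in $L^1(K)$.

\medskip\noindent\emph{Step 4: Total variation.} This step is a standard argument for image measures. If $\PP(\kappa\ll\lambda)>0$, then $\mu^*$ has a density by Proposition~\ref{prop:ac}, and $Q$ is a homeomorphism onto an open interval $J$. Let $\varphi\in C_c(J)$. For large $n$, the map $\hat Q$ pushes $\varphi(\hat Q)\hat q\,\lambda$ forward to $\varphi\lambda$, and $\varphi(\hat Q)$ vanishes outside a fixed cell. In the total variation norm, therefore,
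\[
\|\hat\mu_n-\varphi\lambda\|\leq\int_0^1|1-\varphi(\hat Q)\hat q|\dd t\longrightarrow\int_0^1|1-\varphi(Q)q|\dd t=\|\mu^*-\varphi\lambda\|.
\]
The right-hand side can be made arbitrarily small by the choice of $\varphi$, so $\|\hat\mu_n-\mu^*\|\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

If (a) holds, then (b), (c) and (d) follow from Proposition~\ref{prop:qac}, Proposition~\ref{prop:ac} and Theorem~\ref{thm:lln}, respectively.

If (a) fails, Proposition~\ref{prop:singular} below provides a smooth $\rho$-modal $\kappa$ for which $Q$ is continuous and strictly increasing with $Q'=0$ a.e. This violates (b). The image of $\{Q'=0\}$ under $Q$ is a Lebesgue null set carrying $\mu^*$, so $\mu^*$ is singular and (c) fails. Each $\hat\mu_n$ is absolutely continuous by Proposition~\ref{prop:ac}, since finitely many of these inputs have a bounded number of modes. Thus (d) fails as well.\qed

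\section{Counterexamples beyond the mode condition}\label{sec:counter}

The two counterexamples use one construction with different parameters. Each new input is a smoothed staircase lying just above the barycenter of the previous inputs.

\subsection{Barycenters of staircases}\label{sec:scheme}

\begin{lemma}\label{lem:stair}
Let $G:[0,1]\to[0,2]$ be continuous and non-decreasing, $m\in\N$ and $0<\delta\leq1/m$. There is $R\in C^\infty([0,1])$ with $R'\geq\delta$ such that
\begin{enumerate}
\item $G<R\leq G+4/m$,
\item $R'=\delta$ outside at most $m-1$ closed intervals, called \emph{risers}, of total length at most $\delta$,
\item $R$ is the q.f.\ of a distribution with at most $m$ modes.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $0=t_0<\dots<t_l=1$ with $l\leq m$ and $G(t_j)-G(t_{j-1})\leq2/m$. Consider the step function equal to $G(t_j)+1/(2m)$ on $(t_{j-1},t_j]$, extended by constants to $\R$. On $[0,1]$, it exceeds $G$ by between $1/(2m)$ and $5/(2m)$.

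Convolve it with an even $C^\infty$ probability density that is non-increasing on $[0,\infty)$ and has sufficiently small support, and add $\delta t$. Then (a) holds by uniform continuity of $G$, and (b) holds with disjoint risers centered at $t_1,\dots,t_{l-1}$. On each $(t_{j-1},t_j)$, the derivative is first non-increasing and then non-decreasing. Theorem~\ref{thm:ZMq} gives (c).
\end{proof}

We will choose integers $m_k$ and numbers $w_k,\delta_k$, $k\geq1$, subject to
\begin{equation}\label{eq:param}
m_1\geq8,\qquad m_{k+1}\geq2m_k,\qquad0\leq w_k\leq\rho([m_k,2m_k)),\qquad0<\delta_k\leq1/m_k .
\end{equation}
Start with $R_0(t)=Q_0(t)=t$ and $w_0=1$. Given $Q_{k-1}$, let $R_k$ be the function from Lemma~\ref{lem:stair} for $G=Q_{k-1}$, $m=m_k$ and $\delta=\delta_k$. Let $Q_k(t)$ be the zero in $y$ of
\[
\Phi_k(t,y)=\sum_{j=0}^kw_j\,\psi(y-R_j(t)).
\]
Then $Q_k$ is continuous and non-decreasing, and $Q_{k-1}\leq Q_k<R_k\leq Q_{k-1}+4/m_k$. The first inequality is strict if $w_k>0$. Since $\sum_k4/m_k\leq1$, all these functions take values in $[0,2]$, and $Q_k$ converges uniformly to a continuous function $Q$. With $U_k=Q-R_k$, we have
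\begin{equation}\label{eq:limit}
\sum_{k\geq0}w_k\psi(U_k)=0,\qquad0\leq Q-Q_{k-1}\leq\frac8{m_k},\qquad|U_k|\leq\frac8{m_k}\quad(k\geq1).
\end{equation}
The first identity shows that $Q$ is strictly increasing, because every $R_k$ is.

Let $\kappa$ have q.f.\ $R_k$ with probability $w_k/\sum_jw_j\leq w_k$. This random distribution is smooth, and $Q$ is the q.f.\ of its $p$-WB by Lemma~\ref{lem:foc}. The sets $[m_k,2m_k)$ are disjoint, so we can couple $\kappa$ with $N\sim\rho$ in such a way that $N\geq m_k$ whenever the index $k\geq1$ is drawn. As $R_0$ belongs to a unimodal distribution, $\kappa$ is $\rho$-modal.

\subsection{A singular barycenter whenever the moment is infinite}

\begin{proposition}\label{prop:singular}
If $\sum_kk^{1-\alpha}\rho(\{k\})=\infty$, the parameters in \eqref{eq:param} can be chosen so that $Q'=0$ a.e.
\end{proposition}
\begin{proof}
Take $m_k=2^{k+2}$, $\delta_k=1/m_k$ and $w_k=\min\big(\rho([m_k,2m_k)),m_k^{\alpha-1}\big)$. The numbers $a_k=w_km_k^{1-\alpha}$ satisfy $a_k\leq1$ and $\sum_ka_k=\infty$.

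Suppose that $Q'>0$ on a set of positive measure. By Section~\ref{sec:slopes}, there are $\beta>0$ and a Borel set $T$ of positive measure such that all difference quotients of $Q$ between points of $T$ lie in $[2\beta,1/\beta]$. Choose $k_0\geq1$ with $\sum_{k\geq k_0}\delta_k<\min(\beta,\lambda(T))$, and remove from $T$ the risers of all $R_k$ with $k\geq k_0$. Shrink $T$ further, keeping its measure positive, so that each $U_k$ with $k<k_0$ either vanishes on $T$ or is bounded away from zero there. By \eqref{eq:psi}, the functions $\psi(U_k)$ with $k<k_0$ are then Lipschitz on $T$.

Let $n$ be large and $h=\lambda(T)/(4m_n)$. The functions $R_{k_0},\dots,R_n$ have at most $2m_n$ risers. The set of $t$ for which $[t,t+h]$ contains one of them has measure at most $2m_nh=\lambda(T)/2$. Since $\lambda(T\cap(T-h))\to\lambda(T)$, there is a cell $I=(t,t+h]$ with both endpoints in $T$ that contains none of these risers. Its endpoints lie outside them, so it meets none of them.

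We now estimate the terms of $\sum_kw_k\Delta_I\psi(U_k)=0$, with constants independent of $n$.
\begin{itemize}
\item The terms with $k<k_0$ sum to $O(h)$.
\item For $k_0\leq k\leq n$, we have $\Delta_IU_k\geq(2\beta-\delta_k)h\geq\beta h$. By \eqref{eq:limit}, the $k$th term is at least $w_k\psi'(8/m_k)\beta h=\alpha8^{\alpha-1}\beta a_kh$.
\item For $k>n$, the $k$th term has absolute value at most $2w_k(8/m_k)^\alpha\leq16/m_k$. These bounds sum to $16/m_n=O(h)$.
\end{itemize}
Dividing by $h$ shows that $\sum_{k=k_0}^na_k$ is bounded in $n$, a contradiction.
\end{proof}

\subsection{A barycenter of minimal dimension}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(b)]
If $\theta=1-\alpha$, then $D=1$, and the constant input $\lambda|_{[0,1]}$ suffices. Otherwise, choose $s_k\in(\theta,1-\alpha)$ with $s_k\to\theta$, and put $D_k=\alpha/(1-s_k)+1/k$. For each $k$, there are infinitely many powers of two $m$ with $\rho([m,2m))\geq m^{-s_k}$, since otherwise all moments of $\rho$ of order less than $s_k$ would be finite. We choose $m_k$ among them and set
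\[
w_k=m_k^{-s_k},\qquad\delta_k=(m_kw_k)^{-1/\alpha}\leq1/m_k .
\]
We maintain the strict inequalities $R_0<Q_k<\min(R_1,\dots,R_k)$ on $[0,1]$. They hold for $k=1$ with any admissible $m_1\geq8$.

Let $k\geq2$. By compactness, there is $\epsilon>0$ such that the closed band $Q_{k-1}(t)\leq y\leq Q_{k-1}(t)+\epsilon$ avoids the graphs of $R_0,\dots,R_{k-1}$. On this band, $\Phi_{k-1}$ is Lipschitz in $y$, uniformly in $t$. If $4/m_k\leq\epsilon$, the graph of $Q_k$ lies in the band. The strict inequalities then persist, and
\[
w_k(R_k-Q_k)^\alpha=\Phi_{k-1}(\cdot,Q_k)-\Phi_{k-1}(\cdot,Q_{k-1})=O(1/m_k).
\]
Thus $0<R_k-Q_k\leq C_k\delta_k$, where $C_k$ does not depend on $m_k$. Put $\ell_k=(2C_k+3)\delta_k$. Because $m_k\delta_k^{D_k}=\delta_k^{1/k}$, we can choose $m_k$ so large that, in addition,
\[
m_k\geq2m_{k-1},\qquad8/m_k\leq\delta_{k-1},\qquad m_k\ell_k^{D_k}\leq2^{-k}.
\]

By \eqref{eq:limit}, $0\leq Q-Q_k\leq\delta_k$, and hence $|Q-R_k|\leq(C_k+1)\delta_k$ for $k\geq2$. Outside its risers, $R_k$ takes values in $m_k$ intervals of length $\delta_k$. Consequently, $\mu^*(O_k)\geq1-\delta_k$ for a union $O_k$ of $m_k$ intervals of length $\ell_k$.

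The set $O=\limsup_kO_k$ has $\mu^*(O)=1$. For every $D'>D$, we have $\sum_km_k\ell_k^{D'}<\infty$, since $\ell_k\leq1$ and $D_k\to D$. Therefore $O$ has Hausdorff dimension at most $D$, and part (a) gives equality.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Integrability of the density}

Estimate \eqref{eq:weak} gives more than absolute continuity. It implies $\int_K(Q')^{1-r}\dd t<\infty$ for $1\leq r<1/(2-p)$, so the density of $\mu^*$ is $r$-integrable on $Q(K)$. Brizzi and Portinale \cite[Example 3.3]{BP} exhibit a $p$-WB of one uniform and several Dirac distributions whose density is $r$-integrable exactly for $r<1/(2-p)$. Those inputs are unimodal, so the exponent in \eqref{eq:weak} is optimal already for $N=1$. On the cells of Lemma~\ref{lem:flat}, no further integrability is lost by allowing infinitely many inputs with $\E[N^{2-p}]<\infty$.

\subsection{Higher dimensions}

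The cancellation in Lemma~\ref{lem:cross} uses the order of the real line, and our results say nothing about $\R^d$ for $d\geq2$. In particular, we do not know whether the $p$-WB of an arbitrary random log-concave density on $\R^d$ is absolutely continuous for all $1<p<2$.

\appendix
\section{Further proofs}

\subsection{Proof of Lemma~\ref{lem:foc}}

Monotonicity gives $|Q_\kappa(t)|^p\leq\|Q_\kappa\|_{L^p}^p/\min(t,1-t)$. Thus $y\mapsto\E|y-Q_\kappa(t)|^p$ is finite, strictly convex, coercive and differentiable. Its unique minimizer $Q(t)$ is the zero of the strictly increasing function $y\mapsto\E[\psi(y-Q_\kappa(t))]$. This function is non-increasing in $t$, so $Q$ is non-decreasing. By dominated convergence, $Q(t+)$ solves the same equation as $Q(t)$, so $Q$ is right-continuous.

Integrating over $t$ gives $\E\|Q-Q_\kappa\|_{L^p}^p\leq\E\|G-Q_\kappa\|_{L^p}^p$ for all $G\in L^p(0,1)$, with equality only if $G=Q$ a.e. The choice $G=0$ shows that $Q\in L^p(0,1)$. Hence $Q$ is the q.f.\ of the unique $p$-WB.\qed

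\subsection{Proof of Corollary~\ref{cor:convex}}

For $1<p<2$, both assertions follow from Theorems~\ref{thm:ZMq} and \ref{thm:main}. For $p=1$, give equal weights to the uniform distributions on $[0,1]$ and $[2,3]$. Every q.f.\ between $t$ and $t+2$ defines a $1$-WB. This includes the discontinuous q.f.\ of $\frac12(\delta_1+\delta_2)$.

It remains to prove $p$-WB convexity for $p\geq2$, which also gives the first assertion by Theorem~\ref{thm:ZMq}. Relations \eqref{eq:mass} and \eqref{eq:balance} hold for all $p>1$. Let $\kappa$ be a.s.\ quantile absolutely continuous, and suppose that $Q$ is not locally absolutely continuous. Then there are a cell $K$ and figures $A_j\subset K$ with $\lambda(A_j)\to0$ and $\inf_j\Delta_{A_j}Q>0$.

Now $\psi'$ is non-decreasing in $|u|$, and both $\sup_{\overline K}|U|$ and $\Delta_KQ_\kappa$ have finite $p$th moments. By dominated convergence,
\[
\E\int c_{A_j}^+\psi'\dd u=\E\int c_{A_j}^-\psi'\dd u\leq\E\Big[\psi'\Big(\sup_{\overline K}|U|\Big)\,\Delta_{A_j}Q_\kappa\Big]\to0 .
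\]
After passing to a subsequence, we can fix a quantile absolutely continuous realization of $\kappa$ with $\int c_{A_j}^+\psi'\dd u\to0$. Then $c_{A_j}^+\to0$ in measure.

Choose successively finer partitions $\mathcal P_j$ of $K$ such that $A_j$ is a union of cells of $\mathcal P_j$. The functions $\sum_{I\in\mathcal P_j}|c_I|$ increase with $j$, and their integrals are at most $\Delta_KQ+\Delta_KQ_\kappa$. Their limit is therefore integrable and dominates every $c_{A_j}^+$. By \eqref{eq:mass} and dominated convergence,
\[
\Delta_{A_j}Q\leq\Delta_{A_j}Q_\kappa+\int c_{A_j}^+\dd u\to0,
\]
a contradiction.\qed

\end{document}
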